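# Inverse-square attenuation sets an exact limit on decentralized multi-agent reinforcement learning over radar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable multi-agent reinforcement learning (MARL) restricts each agent to observing its own neighborhood. Suttle, Sharma, and Sadler proposed that path loss justifies this restriction in radar networks, and bounded the resulting errors in value functions and policy gradients. Their bounds leave open how much of the centralized optimum a local policy can attain. We determine this fraction, asymptotically exactly, for the sum of signal-to-interference-plus-noise ratios. Suppose that $n$ planar radars interfere by the inverse-square law and that each observes the network out to distance $g$, where $g^2=n^\alpha$. The worst-case fraction converges to the smaller root of $\rho+1/\rho=1+1/\alpha$. In particular, it has order $\log g/\log n$, and it tends to one if and only if $g^2=n^{1-o(1)}$. For independent, identically distributed states on a grid, it converges instead to $1/(1+\sqrt{1-\alpha})$. The impossibility results apply to every learning algorithm that acts on local observations. The general matching construction preserves the stated fraction at each radar without increasing any radar's cost.

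## I. Introduction

Much of the theory of networked MARL rests on the decay of influence with distance, which allows $Q$ functions to be truncated to local neighborhoods [2]–[4]. Accurate truncation does not by itself make local policies good. Zhang et al. [5] proved an optimality gap that decays polynomially in the neighborhood radius, for entropy-regularized problems with local rewards and local transitions. More recently, [6] gave examples in which local policy gradients vanish at suboptimal policies. Neither model includes a reward that depends on every transmitter in a network.

Suttle, Sharma, and Sadler [1] brought this theory to such a reward, the signal-to-interference-plus-noise ratio (SINR) of a radar. If all radars outside a neighborhood are at distance at least $g$, their Theorem 1 bounds the influence of those radars on a $Q$ function by $O(n/g^2)$, and their Theorem 2 derives bounds for policy gradients. One might hope that a sharper analysis would remove the dependence on $n$ and yield near-optimal policies with neighborhoods of moderate size. The difficulty is that the inverse-square law is critical in the plane: in a uniform deployment, each doubling of distance adds the same amount of interference.

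Worst-case ratios between local and global decisions have been studied for packing problems [7], [8]. The closest notion in communications is the normalized sum-capacity of Aggarwal, Avestimehr, and Sabharwal [9], who evaluated it for several families of interference graphs with views of a few hops and no path-loss geometry. In the geometric SINR model, [10] and [11] quantify the loss from choosing each link's power from its length alone. To our knowledge, the dependence of the attainable sum of SINRs on the observation radius was not known under the inverse-square law, even in order of magnitude.

This paper finds that dependence, including the leading constant. Write $\alpha=\log g^2/\log n$. Our contributions are: (i) a radar network on which no local policy earns asymptotically more than the fraction
$$\frac{1+\alpha-\sqrt{(1-\alpha)(1+3\alpha)}}{2\alpha}$$
of the centralized optimum; (ii) an algorithm attaining this fraction for every planar placement and every state distribution; (iii) matching bounds of $1/(1+\sqrt{1-\alpha})$ for independent, identically distributed (i.i.d.) states on a grid. For example, if each radar on a grid observes about $\sqrt n$ others, the two fractions are $(3-\sqrt5)/2\approx0.38$ and $2-\sqrt2\approx0.59$. The scale $g^2\approx n$ appearing in [1] is therefore the right one for near-optimality. It can be lowered by any factor $n^{o(1)}$, but not by any fixed power of $n$.

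## II. Problem Formulation

We recall the model of [1] in normalized form and then define the two policy classes to be compared.

### A. Radar network model

Radars $1,\dots,n$ occupy distinct points of the plane, with pairwise distances $d_{ij}$ and distances $R_i\ge1$ to a target. The gains of the reflected and direct paths are
$$h^\tau_{ij}=\frac{A\,\sigma^{RCS}_{ij}}{R_i^2R_j^2},\qquad h^d_{ij}=\frac{B}{d_{ij}^2}.$$
Here $\sigma^{RCS}_{ij}\le\bar\sigma$ is a radar cross section, and $A,B$ collect the antenna gains and wavelength. Let $c_{ij}$ be the waveform cross-correlations and $\sigma^2$ a common noise power. If radar $i$ uses the fraction $a_i\in[0,1]$ of the maximum power $a^{max}$, its SINR is
$$r^i(s,a)=\frac{w_i\,a_i}{1+(Ka)_i}.\tag{1}$$
The *weight* is $w_i=a^{max}h^\tau_{ii}/\sigma^2$. The interference matrix has $K_{ii}=0$ and $K_{ij}=a^{max}c_{ji}(h^d_{ji}+h^\tau_{ji})/\sigma^2$. Both may depend on the joint state $s=(s^1,\dots,s^n)$.

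### B. Local and centralized policies

As in [1], the state is a uniformly ergodic Markov chain that is unaffected by the power allocations. The average reward $J_{r^i}(\pi)$ is thus the expectation of (1) under the stationary law. Average costs $J_{c^i}(\pi)$ are defined in the same way, for costs $c^i(s^i,a_i)$ that are nondecreasing in $a_i$.

Radars within distance $R$ can communicate, and $\mathcal N_\kappa(i)$ denotes the $\kappa$-hop neighborhood of $i$. A *centralized* policy chooses $a$ from all of $s$. A *local* policy chooses each $a_i$ from $s^{\mathcal N_\kappa(i)}$. Both may use full knowledge of the model and a shared random seed independent of $s$.

Let $J_{\rm cen}$ and $J_{\rm loc}$ be the suprema of $\sum_iJ_{r^i}$ over the two classes. Conditioning on the seed shows that deterministic policies give the same suprema. This is the sum-of-SINRs problem of [1] with slack power budgets. We return to binding constraints in Section IV.

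## III. Signal attenuation limits decentralization

We state our assumptions, develop the interference estimates used throughout the paper, and then construct the two hard networks.

### A. Interference Across Scales

Assumption 1 is the coverage condition of [1]. Assumption 2 says that gains are determined by the states of the radars involved. Assumption 3 expresses reciprocity and the inverse-square law.

**Assumption 1 (Coverage).** If $j\notin\mathcal N_\kappa(i)$, then $d_{ij}\ge g$.

**Assumption 2 (Local Gains).** The position and bounded weight of radar $i$ are functions of $s^i$, and $K_{ij}$ is a function of $(s^i,s^j)$.

**Assumption 3 (Inverse-Square Interference).** For a constant $\chi\ge1$ and all $i\neq j$,
$$d_{ij}^{-2}\le K_{ij}=K_{ji}\le\chi\, d_{ij}^{-2}.$$

*Remark 1.* We have $R_iR_j\ge\max(R_i,R_j)\ge d_{ij}/2$. Hence every reciprocal radar network with $0<c_-\le c_{ij}\le c_+$ satisfies Assumption 3 in a suitable unit of length, with $\chi=(c_+/c_-)(1+4A\bar\sigma/B)$. The formulas in the abstract and introduction are the case $\chi=1$.

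Let $\Gamma(n,g)$ be the infimum of $J_{\rm loc}/J_{\rm cen}$ over networks satisfying Assumptions 1–3. For $n=L^2$, let $\Gamma_{\rm iid}(n,g)$ be the infimum over the following subclass. The radars form the $L\times L$ unit grid, $K_{ij}=d_{ij}^{-2}$, each radar observes out to distance $g$, and the states $s^i=w_i$ are i.i.d. across radars.

Put
$$\alpha=\frac{\log g^2}{\log n},\qquad \beta=\chi\,\frac{1-\alpha}{\alpha},\qquad \rho_0(\alpha)=\frac1{1+\sqrt{1-\alpha}},$$
and let $\rho(\beta)\in(0,1]$ solve
$$(1-\rho)^2=\beta\rho.\tag{2}$$
Logarithms are natural. All asymptotic notation refers to $g\to\infty$ with $\chi$ fixed, uniformly in $n\ge g^2$.

We have $1+\beta\le1/\rho(\beta)\le2+\beta$, so $(1+\beta)\rho(\beta)$ is continuous, positive, and tends to $1$ at infinity. Consequently,
$$\beta'=\beta+o(1+\beta)\quad\Longrightarrow\quad\rho(\beta')=(1+o(1))\rho(\beta).\tag{3}$$
We also use the lattice estimate $\sum_{v\in\mathbb Z^2,\,0<|v|\le r}|v|^{-2}=2\pi\log r+O(1)$ for $r\geq1$.

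The first lemma is a weighted form of the lower bound for critical Riesz energy (cf. [14]). Its proof uses a decomposition into discs of the type found in [12], [13].

**Lemma 1.** *Let radars in a square of side $D$ be partitioned into groups. Let $v\ge0$ have total mass $M$, and mass at most $P$ on each group. For all $t_0,t_1>0$,*
$$\sum_{i,j\text{ in different groups}}\frac{v_iv_j}{d_{ij}^2}\ \ge\ \frac{2\pi\log(t_1/t_0)}{(D+2t_1)^2}M^2-\frac{PM}{t_0^2},$$
*where the sum is over ordered pairs.*

*Proof.* Let $A_t(d)$ be the area common to two discs of radius $t$ whose centers are $d$ apart. Then $A_t(d)=t^2A_1(d/t)$, and Fubini's theorem gives $2\pi\int_0^\infty A_1(u)u\,du=\pi^2$. Substituting $u=d/t$ yields
$$\frac1{d^2}=\frac2\pi\int_0^\infty A_t(d)\,t^{-5}\,dt.\tag{4}$$
We may assume $t_0<t_1$. Apply the Cauchy–Schwarz inequality to the sum of the indicators of the radius-$t$ discs about the radars, weighted by $v$. This gives
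$$\sum_{i,j}v_iv_jA_t(d_{ij})\ge\frac{(\pi t^2M)^2}{(D+2t)^2}.$$
Pairs within one group, including $i=j$, contribute at most $\pi t^2PM$. Subtract them, multiply by $2/(\pi t^5)$, and integrate over $[t_0,t_1]$. ∎

Define
$$C(D)=\frac{D^2}{2\pi\log D}.$$
Take singleton groups, $t_0=\log D$, and $t_1=D/\log D$. For $v$ with entries in $[0,1]$ and mass $M$, supported in a square of side $D$, Lemma 1 gives
$$v^TKv\ \ge\ \frac{M^2}{(1+\delta)C(D)}-\delta M,\qquad \delta=\delta(D)\to0\ \text{ as } D\to\infty.\tag{5}$$

The next lemma converts this estimate into statements about SINRs. Its iteration is that of [15], [16].

**Lemma 2.** *Restrict $K$ to a set $S$ of radars. Let $a\in[0,1]^S$, $N\ge1$, and $\mu_i=a_i/(N+(Ka)_i)$.*

*(i) If $S$ lies in a square of large side $D$ and $x=\sum_ia_i/C(D)$, then*
$$\sum_i\mu_i\le(1+\delta)^2\,C(D)\,\frac{x}{N+x}.$$

*(ii) Let $N=1$ and $0\le H\le K$ entrywise. The iteration $b_i\leftarrow\mu_i(1+(Hb)_i)$, started at zero, converges to a fixed point $b$ with*
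$$0\le b\le a,\qquad b^T(K-H)b\le\sum_ib_i.$$

*Proof.* Discard radars with $a_i=0$. Symmetry of $K$ and the inequality $2v_iv_j\le v_i^2a_j/a_i+v_j^2a_i/a_j$ give the Schur test bound
$$v^TKv\le\sum_i\frac{v_i^2(Ka)_i}{a_i}=\sum_i\frac{v_i^2}{\mu_i}-N\sum_i\frac{v_i^2}{a_i}.\tag{6}$$

**Part (i).** Take $v=\mu$, $M=\sum_i\mu_i$, and $C=C(D)$. By (5), (6), and Cauchy–Schwarz,
$$\frac{M^2}{(1+\delta)C}-\delta M\le M-\frac{NM^2}{Cx}.$$
Rearranging gives the claim.

**Part (ii).** The iteration is monotone and maps $a$ to a vector no larger than $a$. It therefore increases to a fixed point $b\le a$. By (6), $b^TKb\le\sum_ib_i^2/\mu_i=\sum_ib_i+b^THb$. ∎

An isolated $\ell\times\ell$ block of the unit grid at full power has interference at most $2\pi\log\ell+O(1)$ at each radar. It therefore attains $\sum_i\mu_i\ge(1-o(1))C(\ell)$, which is optimal by part (i).

Both hard networks use the following geometry. Let $g\le\ell\le D\le2g\log g$ be such that $\ell,D$ are integers and $\ell/D\to1$. Set
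$$L=\lfloor\sqrt n\rfloor,\qquad m=\lfloor L/D\rfloor,\qquad k=\lceil\log^2n\rceil,$$
and suppose $m\ge1$. In the $L\times L$ unit grid, mark $\ell\times\ell$ *patches* with period $D$, indexed by $V=\{1,\dots,m\}^2$. Let $K_{ij}=d_{ij}^{-2}$ within a patch and $K_{ij}=\chi d_{ij}^{-2}$ otherwise.

Write the total power of patch $q$ as $C(\ell)x_q$, so that $0\le x_q\le X:=2\pi\log\ell$. Radars in patches $p$ and $q$ are at most $D(|p-q|+2)$ apart. Hence the patches with $|q-p|>k$ cause interference at least
$$F_p(x)=\omega\sum_{q\in V:\,|q-p|>k}\frac{x_q}{|p-q|^2},\qquad\omega=\frac{\chi C(\ell)}{D^2(1+2/k)^2},\tag{7}$$
at every radar of patch $p$. Note that $\omega X\le\chi$. Define
$$\beta'=2\pi\omega(1-k^{-2})^2\Lambda,\qquad\Lambda=\max\{0,\log(m/k^3)\}.$$
We have $2\pi\omega=(1+o(1))\chi/\log g$ and $\Lambda=\log(\sqrt n/g)+O(\log\log n)$. Since $1+\beta\ge\log\sqrt n/\log g$, it follows that
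$$\beta'=\beta+o(1+\beta).\tag{8}$$

A policy may distribute power unevenly over the patches. The following lemma lets us replace the interference by a plain average regardless. We write $\bar x_G$ for the average of $x$ over $G$.

**Lemma 3.** *There is a random nonempty set $G\subseteq V$, whose law depends only on $m$ and $k$, with the following property. For all $x\in[0,X]^V$ and all convex, nonincreasing, 1-Lipschitz functions $\varphi_p:[0,\infty)\to[0,1]$,*
$$\frac1{|V|}\sum_{p\in V}\varphi_p(F_p(x))\le\mathbb E\,\frac1{|G|}\sum_{p\in G}\varphi_p(\beta'\bar x_G)+O(1/k).$$

*Proof.* If $\Lambda=0$, take $G=V$. Otherwise draw $p$ uniformly from $V$, draw $t$ with density $1/(\Lambda t)$ on $[k^2,m/k]$, and draw $\zeta$ uniformly from the disc of radius $t$ about $p$. Let $G$ be the set of points of $V$ within distance $t$ of $\zeta$. Given $(t,\zeta)$, the point $p$ is uniform on $G$.

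For $q\ne p$ we have $\Pr(q\in G\mid p,t)=A_t(|p-q|)/(\pi t^2)$. Thus (4) gives
$$2\pi\Lambda\;\mathbb E\Big[\frac{\mathbf 1\{q\in G\}}{\pi t^2}\Bigm|p\Big]\le\frac1{|p-q|^2}.$$
The left side is also at most $k^{-4}$ for every $q$. Use this second bound for the at most $9k^2$ points with $|q-p|\le k$. Summing against $\omega x_q$ gives
$$2\pi\omega\Lambda\;\mathbb E\Big[\frac{|G|}{\pi t^2}\,\bar x_G\Bigm|p\Big]\le F_p(x)+\frac{9\chi}{k^2}.$$

Suppose every lattice point within distance $2m/k$ of $p$ belongs to $V$. Then $|G|\ge\pi(t-1)^2\ge(1-k^{-2})^2\pi t^2$. The Lipschitz property, monotonicity, and Jensen's inequality give
$$\varphi_p(F_p(x))\le\mathbb E[\varphi_p(\beta'\bar x_G)\mid p]+9\chi/k^2.$$
The remaining points $p$ form a fraction $O(1/k)$ of $V$. Averaging over $p$ finishes the proof. ∎

The constants in our theorems come from a conflict between two situations. A single radar with a strong echo needs the rest of the network to be quiet. A large group of radars with equal echoes needs enough power to overcome the noise. For $\lambda\in[0,1]$ and $\xi\ge1$, the mixture of these two situations is described by
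$$f(x,F)=\frac{\lambda}{1+F}+(1-\lambda)\frac{\xi x}{1+x+F},\qquad x,F\ge0.\tag{9}$$
This function takes values in $[0,\xi]$ and is concave in $x$. In $F$ it is convex, nonincreasing, and $\xi$-Lipschitz.

**Lemma 4.** *Let $\beta\ge0$ be arbitrary.*

*(i) If $\xi=1$, there is a $\lambda$ such that $f(y,\beta y)\le\rho(\beta)$ for all $y\ge0$.*

*(ii) If $\xi=1+\beta$ and $\lambda=1/2$, then $f(y,\beta y)\le\rho_0(1/(1+\beta))$ for all $y\ge0$.*

*Proof.* The case $\beta=0$ is trivial. Otherwise put $u=1/(1+\beta y)\in(0,1]$. Then
$$f(y,\beta y)=\lambda u+(1-\lambda)h(u),\qquad h(u)=\xi\Big(1-\frac{\beta}{1+\beta-u}\Big),$$
and $h$ is concave and decreasing. If $h(u_*)=u_*$ and $\lambda/(1-\lambda)=-h'(u_*)$, this expression is maximized at $u_*$, with value $u_*$.

For $\xi=1$, the equation $h(u)=u$ is (2). For $\xi=1+\beta$, it is solved by $u_*=1+\beta-\sqrt{\beta(1+\beta)}=\rho_0(1/(1+\beta))$, and $h'(u_*)=-1$. ∎

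### B. Limits on Local Policies

In the first network, one patch carries almost all of the attainable reward. The overall scale of the weights is random, so a patch with equal weights cannot tell whether it is the important one.

**Theorem 1.** *For every $n\ge g^2$, there is a network on the unit grid that satisfies Assumptions 1–3, has states that are i.i.d. over time, and has*
$$J_{\rm loc}\le(1+o(1))\,\rho(\beta)\,J_{\rm cen}.$$

*Proof.* Use the patch geometry with $\ell=\lceil g\log g\rceil$ and $D=\ell+\lceil2g\rceil$. If $m=0$, then $\beta=o(1)$ and the claim is trivial. Place the remaining $n-L^2$ radars at unused lattice points. All radars outside the patches always have weight zero.

Take $\kappa=1$ and $R=g$. We use only that neighborhoods have radius at most $2g$, so that no radar in a patch observes another patch.

Let $C=C(\ell)$ and $\rho'=\rho(\beta')$. Take $\lambda$ and $f$ from Lemma 4(i), applied to $\beta'$. Set
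$$\eta=\frac1{\log\log n},\qquad\varepsilon=\frac{\eta}{1+\beta'},\qquad T=\Big\lceil\frac{1+\beta'}{\eta^2}\log\big(1+(1+\beta')X\big)\Big\rceil.$$

**Step 1: the state distribution.** Say that a patch is at *level* $j$ if all its radars have weight $n^{2j}$. Let $\nu_1$ be the point mass at $0$. Obtain $\nu_{\tau+1}$ by multiplying $\nu_\tau$ by $1-\varepsilon$ and adding mass $\varepsilon$ at $\tau$. Thus $\nu_\tau$ is supported on $\{0,\dots,\tau-1\}$.

The local states are $s^i=w_i$. They are drawn afresh at each time as follows.

1. Draw $\tau\in\{1,\dots,T\}$ with probability proportional to $n^{-2\tau}$, and draw a patch $p$ uniformly.
2. Put every other patch at an independent level with law $\nu_\tau$.
3. With probability $1-\lambda$, put $p$ at level $\tau$. Otherwise, give one designated radar of $p$ the weight $Cn^{2\tau}$, and give the rest of $p$ weight zero.

The value of any policy is a fixed multiple of
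$$W=\frac1T\sum_{\tau=1}^T\mathbb E\Big[\frac{\sum_ir^i}{Cn^{2\tau}}\Bigm|\tau\Big].$$
A centralized policy can use full power at the radars of largest weight and silence all others. This gives $W\ge1-o(1)$.

**Step 2: reduction to scalar sequences.** Fix a deterministic local policy. The total power of patch $q$ at level $j$ is a fixed number $Cx^j_q$, whatever happens in the other patches. Let $y^\tau=\mathbb E_{j\sim\nu_\tau}x^j$, so that
$$y^{\tau+1}=(1-\varepsilon)y^\tau+\varepsilon x^\tau.\tag{10}$$

Given $(\tau,p)$, the lower bound (7) on the interference at $p$ is a sum $F$ of independent terms. Its mean is $F_p(y^\tau)$, and its variance is at most $\chi^2\sum_{|v|>k}|v|^{-4}=O(k^{-2})$.

Normalize rewards by $Cn^{2\tau}$. The patches other than $p$ together earn at most $1/n$. If $p$ has a single radar of positive weight, it earns at most $1/(1+F)$. If $p$ is at level $\tau$, Lemma 2(i) shows that it earns at most $(1+\delta)^2x^\tau_p/(1+x^\tau_p+F)$. Since $f$ is 1-Lipschitz in $F$,
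$$W\le\frac{(1+\delta)^2}{T|V|}\sum_{\tau=1}^T\sum_{p\in V}f\big(x^\tau_p,F_p(y^\tau)\big)+O(1/k).$$
For each $\tau$, apply Lemma 3 with $\varphi_p=f(x^\tau_p,\cdot)$, and then use concavity of $f$ in its first argument. The law of $G$ does not depend on $\tau$, so
$$W\le(1+\delta)^2\;\mathbb E\,\frac1T\sum_{\tau=1}^Tf\big(\bar x^\tau_G,\beta'\bar y^\tau_G\big)+O(1/k).\tag{11}$$

**Step 3: varying the power with the level does not help.** Fix $G$, and abbreviate $x_\tau=\bar x^\tau_G$ and $y_\tau=\bar y^\tau_G$. These numbers lie in $[0,X]$ and satisfy (10). Since $\beta'\varepsilon\le\eta$,
$$1+x_\tau+\beta'y_{\tau+1}\le(1+\eta)(1+x_\tau+\beta'y_\tau).$$
Use this in the second term of (9), and shift the summation index in the first term. We obtain
$$\sum_{\tau=1}^Tf(x_\tau,\beta'y_\tau)\le1+(1+\eta)\sum_{\tau=1}^Tf(x_\tau,\beta'y_{\tau+1}).\tag{12}$$

The function
$$\psi(y)=(\partial_xf)(y,\beta'y)=(1-\lambda)\,\frac{1+\beta'y}{1+(1+\beta')y}\cdot\frac1{1+(1+\beta')y}$$
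is nonnegative and nonincreasing, and is at most its last factor. By (10), $x_\tau-y_{\tau+1}=\frac{1-\varepsilon}{\varepsilon}(y_{\tau+1}-y_\tau)$. Therefore
$$f(x_\tau,\beta'y_{\tau+1})\overset{(a)}\le\rho'+\psi(y_{\tau+1})(x_\tau-y_{\tau+1})\overset{(b)}\le\rho'+\frac{1-\varepsilon}{\varepsilon}\int_{y_\tau}^{y_{\tau+1}}\psi(y)\,dy.$$
Here (a) uses concavity and Lemma 4(i). Inequality (b) uses monotonicity of $\psi$, and holds for either order of the endpoints.

The integrals telescope, giving
$$\sum_{\tau=1}^Tf(x_\tau,\beta'y_{\tau+1})\le T\rho'+\frac{\log(1+(1+\beta')X)}{\varepsilon(1+\beta')}\le T\rho'+\frac{\eta T}{1+\beta'}\le(1+2\eta)T\rho'.$$
Both $1/T$ and $1/k$ are $o(\rho')$. Hence (11) and (12) give $W\le(1+o(1))\rho'$, and (3) and (8) complete the proof. ∎

Theorem 1 uses spatially correlated states, and its positive weights span a factor $n^{O((1+\beta)(\log\log n)^3)}$. A constant loss remains with independent states and just two weights whose ratio is polynomial in $n$.

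**Theorem 2.** *On the $L\times L$ unit grid, with $n=L^2$ and $K_{ij}=d_{ij}^{-2}$, let the states $s^i=w_i$ be i.i.d. across radars and time. Let $w_i=n/2$ with probability $n^{-2}$, and $w_i=1/(2C(L))$ otherwise. If neighborhoods have radius at most $2g$, then*
$$J_{\rm loc}\le(\rho_0(\alpha)+o(1))\,J_{\rm cen}.$$

*Proof.* It suffices to consider sequences along which $\alpha$ converges. If the limit is $1$ the claim is trivial, so assume it is smaller.

Call the larger weight a *glint*. A centralized policy can use full power everywhere when there is no glint, and activate only the glinting radar when there is exactly one. Each case contributes at least $1/2-o(1)$, so $J_{\rm cen}\ge1-o(1)$.

Use the patch geometry with $\chi=1$ and $\ell=D=\lceil2g\rceil$. Take $f$ with $\lambda=1/2$ and $\xi=1+\beta'$. By (8), $\xi=(1+o(1))/\alpha$. Fix a deterministic local policy, and let $C(D)x_p$ be the power of patch $p$ when there is no glint. We divide the expected reward into three parts.

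**Case 1: no glint.** We have $m^2C(D)/C(L)\le\log L/\log D\le(1+o(1))\xi$. By Lemma 2(i), the patches contribute at most
$$\frac{1+o(1)}{2|V|}\sum_p\frac{\xi x_p}{1+x_p+F_p(x)}.$$
The at most $2DL$ other radars contribute $O(D\log L/L)=o(1)$.

**Case 2: the reward of a sole glinting radar.** Suppose this radar lies in patch $p$. Patches with $|q-p|>k$ cannot observe it, so they act as if there were no glint. It therefore earns at most $n/(2(1+F_p(x)))$, in a state of probability at most $n^{-2}$. Summing over all radars gives at most
$$\frac1{2|V|}\sum_p\frac1{1+F_p(x)}+O(D/L).$$

**Case 3: all remaining rewards.** A glint occurs with probability at most $1/n$. Nonglinting radars in such states contribute at most $1/C(L)$. Glinting radars in states with two or more glints contribute at most $1/n$.

Adding the three parts gives
$$J_{\rm loc}\le\frac{1+o(1)}{|V|}\,\sup_x\sum_pf(x_p,F_p(x))+o(1).$$
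Apply Lemma 3 to $f(x_p,\cdot)/\xi$, then concavity, then Lemma 4(ii). The average over $p$ is at most $\rho_0(1/\xi)+O(\xi/k)=\rho_0(\alpha)+o(1)$. ∎

Both networks are instances of the model of [1]. Hold the target still, fix the cross sections $\sigma^{RCS}_{ij}$ for $i\ne j$, and choose $c_{ij}$ to produce the prescribed $K_{ij}$. Let a coordinate of $s^i$ set $\sigma^{RCS}_{ii}$ in proportion to $w_iR_i^4$. A common factor in the weights does not affect $J_{\rm loc}/J_{\rm cen}$, so any prescribed bound $\bar\sigma$ can be met.

In both networks the entire past is independent of the current state, and can be treated as part of the shared seed. The theorems therefore bound the expected reward at every step of every learning algorithm that sees the current state only through $\kappa$-hop neighborhoods. This includes the algorithms of [1]. It remains true with exact gradients, centralized training, or access to all past global states and rewards.

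## IV. Algorithms

We now construct local policies that match both theorems. Each small region reproduces a fraction of the SINRs of a centralized policy while transmitting little power. Lemma 2(ii) bounds that power, and hence the interference between regions.

### A. Arbitrary Networks

Algorithm 1 combines this idea with the shifting technique of [17]. We write $K_S$ for the restriction of $K$ to a set $S$.

> **Algorithm 1: Localizing a Centralized Policy**
>
> **Input:** centralized policy $\pi$, cell side $D$, margin $\eta$, fraction $\theta\in(0,1)$.
>
> 1. Using the seed, tile the plane by $D\times D$ cells with a uniformly random offset. The *core* of a cell is the concentric square of side $(1-2\eta)D$. Radars outside the cores stay silent.
> 2. In each cell, let $S$ be the set of radars in the core. Using the seed, draw $(a_i)_{i\in S}$ from the stationary law of their actions under $\pi$, conditioned on the offset, $S$, and $s^S$.
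> 3. Set $\mu_i=a_i/(1+(K_Sa)_i)$ for $i\in S$.
> 4. Transmit the limit $b$ of the iteration $b_i\leftarrow\mu_i(1+\theta(K_Sb)_i)$, started at zero.

**Theorem 3.** *Let Assumptions 1–3 hold. For every centralized policy $\pi$, Algorithm 1 with suitable parameters is a local policy $\pi'$ such that, for every radar $i$,*
$$J_{r^i}(\pi')\ge(1-o(1))\,\rho(\beta)\,J_{r^i}(\pi),\qquad J_{c^i}(\pi')\le J_{c^i}(\pi).$$
*The $o(1)$ term does not depend on the network, on $\pi$, or on $i$.*

*Proof.* Take $D=g/2$ and $\eta=(\log g)^{-1/3}$. Cells have diameter less than $g$. Every member of $S$ can thus determine $S$, $s^S$, and $K_S$, so the policy is local.

Let $M=\sum_{i\in S}b_i$. Lemma 2(ii) with $H=\theta K_S$ gives $b\le a$ and $(1-\theta)b^TK_Sb\le M$. Together with (5), this shows that in every cell and every state
$$M\le P:=\frac{(1+\delta)^2C(D)}{1-\theta}.$$

Fix a radar $i$ in a core. Radars farther away than $\sqrt n/\eta$ cause total interference at most $\chi\eta^2$. The others lie in cells whose lattice displacement $v$ from the cell of $i$ satisfies $|v|\le4\sqrt n/(\eta g)$. For $v\ne0$, such a cell is at distance at least $D\max\{\eta,|v|-2\}$ from $i$. For $r\ge1$, the lattice estimate gives
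$$\sum_{0<|v|\le r}\max\{\eta,|v|-2\}^{-2}\le2\pi\log r+O(\eta^{-2}).\tag{13}$$
The interference at $i$ from other cells is therefore at most $\beta^+/(1-\theta)$, where, for an absolute constant $A_0$,
$$\beta^+=\chi(1+\delta)^2\,\frac{\log(\sqrt n/g)+A_0\eta^{-2}}{\log D}+\chi\eta^2=\beta+o(1+\beta).$$

The number $\beta^+$ is positive and does not depend on $\theta$. Choose $\theta=\rho(\beta^+)$. By (2), noise plus outside interference is at most $1+\beta^+/(1-\theta)=1/\theta$. Hence radar $i$ earns at least
$$\frac{w_ib_i}{1/\theta+(K_Sb)_i}=\theta\,w_i\mu_i.\tag{14}$$

For a fixed offset and cell, the triple $(S,s^S,(a_j)_{j\in S})$ has the same law as under $\pi$. Under $\pi$, the reward of $i\in S$ is at most $w_i\mu_i$, since $\mu_i$ omits the interference from outside $S$. In every state, $i$ lies in a core with probability $(1-2\eta)^2$ over the offset. Therefore
$$J_{r^i}(\pi')\ge(1-2\eta)^2\,\theta\,J_{r^i}(\pi),$$
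and (3) gives the first claim. The second follows from the same equality of laws, because $b_i\le a_i$ in the cores and the power is zero elsewhere. ∎

Since Theorem 3 holds radar by radar, it applies to both constrained problems of [1], provided a shared seed is allowed. For sum-of-SINRs maximization, it preserves every regional power budget. For power minimization, it meets the threshold $(1-o(1))\rho(\beta)\gamma_{\min}$ at no more than the centralized cost of meeting $\gamma_{\min}$. Without constraints, the seed can be fixed in advance.

*Remark 2.* The loss disappears under any faster power law. Suppose Assumption 3 holds with a fixed exponent $e>2$ in place of $2$. Dividing a cell into $O(D^2)$ squares of diameter at most $1$ gives $b^TK_Sb\ge\Omega(M^2/D^2)-M$, so $M=O(D^2/(1-\theta))$. The proof then applies with $\beta^+=O(D^{2-e}\eta^{-e})=o(1)$. Local policies attain $1-o(1)$ of the optimum uniformly in $n$, however the states are correlated.

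### B. Independent States on a Grid

With i.i.d. states it is enough to control the power of an average region. Each region achieves this by imitating a randomly chosen part of a simulated network.

**Theorem 4.** *Every network in the class defining $\Gamma_{\rm iid}(n,g)$ satisfies*
$$J_{\rm loc}\ge(\rho_0(\alpha)-o(1))\,J_{\rm cen},$$
*uniformly in the law of the weights.*

*Proof.* It suffices to consider sequences with $\alpha\to\bar\alpha$. Fix $0<\theta<\rho_0(\bar\alpha)$. Then $\bar\alpha\theta^2-2\theta+1>0$, which is equivalent to
$$\frac{1-\bar\alpha}{1-\theta\bar\alpha}<\frac1\theta-1.\tag{15}$$
Let $D=\lfloor g/\log g\rfloor$, $\eta=(\log g)^{-1/3}$, and $\ell=D-\lceil\eta D\rceil$. A *tile* is a $D\times D$ block of $\mathbb Z^2$, and its core is its lower left $\ell\times\ell$ block.

**Step 1: a reference allocation.** Take an optimal deterministic centralized policy. Among the $D^2$ translates of the regular tiling, choose one whose core radars earn at least $(\ell/D)^2J_{\rm cen}$. Call the tiles of this translate that meet the grid *reference tiles*. Their number $Q$ lies between $(L/D)^2$ and $(L/D+2)^2$.

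Silence the radars outside the cores, call the resulting allocation $a(w)$, and put $\mu_i=a_i/(1+(Ka)_i)$. Silencing only helps the core radars, so
$$\mathbb E\sum_iw_i\mu_i\ge(\ell/D)^2J_{\rm cen}.$$

Let $K^{\rm in}$ retain the entries of $K$ within reference tiles and be zero elsewhere. Apply Lemma 2(ii) with $H=\theta K^{\rm in}$. We obtain $b(w)$, of total mass $M$, with
$$(1-\theta)\,b^TKb+\theta\,b^T(K-K^{\rm in})b\le M.$$
By (5), the first quadratic form is at least $(1-o(1))M^2/C(L)-o(M)$. For the second, use Lemma 1 on the whole grid, with the tiles as groups, $P=D^2$, $t_0=g$, and $t_1=L/\log g$. It is at least $(1-\alpha-o(1))M^2/C(L)-o(M)$. Thus, for every $w$,
$$M\le M_*:=\frac{(1+o(1))\,C(L)}{1-\theta\alpha}.$$

**Step 2: the local policy.** Pack $\lfloor L/D\rfloor^2$ complete tiles regularly into the real grid, and silence all other radars. Each real tile independently does the following.

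1. It picks a uniformly random reference tile.
2. It copies its own weights to the corresponding grid sites of that tile, and fills the rest of a simulated grid with fresh samples.
3. It computes $b$ for the simulated weights. Each radar transmits the value at its corresponding site, or zero if that site is outside the grid.

This policy is local. The simulated weights have the true law whichever reference tile is picked, and different real tiles are independent. The expected power of a real tile is at most $M_*/Q\le D^2M_*/n$.

Only cores transmit, and the cores of tiles at displacement $v\neq0$ are at least $D\max\{\eta,|v|-2\}$ apart. By (13), the expected interference at a core radar from other tiles is at most
$$\frac{M_*}{n}\big(2\pi\log(2L/D)+O(\eta^{-2})\big)=\frac{1-\alpha}{1-\theta\alpha}+o(1).$$
By (15), this is eventually less than $1/\theta-1$.

Condition on the weights and random choices of the radar's own tile. Its SINR is convex in the outside interference, which is independent of them. Jensen's inequality and the translation invariance of $K$ therefore give the lower bound (14), evaluated at the corresponding simulated site. Summing over real tiles and using $L/D\ge\log g$,
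$$J_{\rm loc}\ge\theta\,\frac{\lfloor L/D\rfloor^2}{Q}\Big(\frac\ell D\Big)^2J_{\rm cen}=(\theta-o(1))J_{\rm cen}.$$
Letting $\theta$ increase to $\rho_0(\bar\alpha)$ completes the proof. ∎

The four theorems combine to give our main result.

**Corollary 1.** *As $g\to\infty$, uniformly in $n\ge g^2$,*
$$\Gamma(n,g)=(1+o(1))\,\rho\Big(\chi\,\frac{1-\alpha}{\alpha}\Big),\qquad\Gamma_{\rm iid}(n,g)=\frac{1+o(1)}{1+\sqrt{1-\alpha}}.$$

In particular, $\Gamma(n,g)=\Theta(\log g/\log n)$ for all sufficiently large $g$, and each ratio tends to $1$ exactly when $\alpha\to1$. Shrinking neighborhoods cannot help a local policy, so any fixed observation radius guarantees only $O(1/\log n)$ of the optimum.

## V. Conclusion

We have determined how much decentralization inverse-square attenuation permits in the radar model of [1]. In the worst case, a constant fraction of the centralized sum of SINRs requires an observation radius polynomial in $n$. Near-optimality requires $g^2=n^{1-o(1)}$, even for i.i.d. states, and this radius suffices for every planar placement.

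These results are asymptotic, and their error terms decay slowly. Section IV also assumes that the model and a centralized policy are known, so it does not provide an efficient learning method. Open questions include whether the same fractions can be learned efficiently, what the exact ratio is when the weights have polynomially bounded range, and what it is for independent states that are not identically distributed.
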